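# The Optimal Order of Training-Free Drift for Variance Exploding Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A variance exploding (VE) diffusion model is trained up to a noise level $T$ and sampled from pure Gaussian noise, which causes a reverse beginning error. Yang et al. [2024] report that adding a linear drift improves a pretrained VE model without training. Their theory needs the score of the drifted process, so it does not cover this sampler. In this work, we determine how much a data-independent scalar drift can achieve with a frozen, exact VE score. Let $\eta\in[0,1]$ interpolate between the probability flow ODE (PFODE, $\eta=0$) and the reverse SDE ($\eta=1$). Without drift, the worst-case total variation error is at best of order $T^{-(1+\eta^2)}$. For sub-Gaussian data, we prove that the optimal drift gives $\Theta(T^{-2})$ for both the PFODE and the reverse SDE, but $\widetilde\Theta(T^{-(4+2\eta^2)})$ for every $0<\eta<1$. The upper bounds are dimension-free, and one drift works for all data. The lower bounds hold for drifts of any size. For $0<\eta<1$ the barrier is a non-Gaussian effect: on Gaussian data, every polynomial order is attainable.

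## 1 Introduction

A VE-based model learns the scores of $q_\sigma=q_0*\mathcal N(0,\sigma^2\mathbf I)$ for $\sigma\le T$ [Song et al., 2021, Karras et al., 2022]. Its reverse process should start from $q_T$ but starts from a centered Gaussian. The distance between the two is typically of order $1/T$.

To reduce this error, Yang et al. [2024] introduce the drifted VESDE and use it in two ways. Their theory assumes access to the drifted score, and gives the rate $1/T$ for conservative drifts and $\exp(-T)$ for aggressive ones. Their experiments with learned scores keep the pure VE score and change only the sampler.

These two uses are different. A linear drift with its own score is a rescaling of the VE process [Karras et al., 2022], so the exponential rate relies on VE scores at exponentially large noise levels. A linear drift with the old score no longer reverses the forward process. It creates a new bias, which helps only if it cancels the existing one. This leads to the following question:

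*To what order in $1/T$ can a drift that knows nothing about the data cancel the reverse beginning error of a frozen VE model?*

We answer this question for every $\eta\in[0,1]$. The two standard reverse processes turn out to be exactly the two worst choices.

| Reverse process | No drift (at best) | Optimal drift |
|---|---|---|
| PFODE, $\eta=0$ | $T^{-1}$ | $\Theta(T^{-2})$ |
| $0<\eta<1$ | $T^{-(1+\eta^2)}$ | $\widetilde\Theta(T^{-(4+2\eta^2)})$ |
| Reverse SDE, $\eta=1$ | $T^{-2}$ | $\Theta(T^{-2})$ |

Our contributions are as follows.

1. We construct drifts that attain these rates with dimension-free constants. They act only at noise levels within a constant factor of $T$.
2. We prove matching lower bounds for all scalar drifts, up to a factor $\log^2T$ when $0<\eta<1$. For conservative drifts, the same orders are optimal under the manifold hypothesis.
3. We show that Gaussian data admit every polynomial order when $0<\eta<1$.

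## 2 Related Work

**Analyses of the reverse beginning error.** The usual bound is $O(1/T)$ and follows from data processing [Chen et al., 2023, Yang et al., 2024]. Stochastic samplers also contract this error, as shown through log-Sobolev inequalities [Schaeffer et al., 2025] and Harris-type arguments [Strasman et al., 2026]. For Gaussian data the error is explicit [Pierret and Galerne, 2024, Hurault et al., 2026]. Hurault et al. also note that it does not depend on the rescaling schedule when the score is rescaled consistently. The Gaussian formulas show that no analysis of the undrifted sampler can beat $T^{-(1+\eta^2)}$.

**Corrections of the error.** Lin et al. [2024] retrain the model with zero terminal signal. Other works fit the initial distribution to the data [Everaert et al., 2023, Wang and Vastola, 2024, Fassina et al., 2026]. A Langevin corrector [Song et al., 2021] at level $T$ can also remove the error, using an additional phase whose length grows with the accuracy. Our samplers use none of these.

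**Modified samplers with a frozen score.** Liang et al. [2024] bound the bias caused by a mismatched score. Behjoo and Zhang [2026] tune the injected noise to compensate for score errors. To our knowledge, the optimal order of a training-free drift has not been studied. Our construction borrows needle variations from the proof of Pontryagin's maximum principle [Agrachev and Sachkov, 2004]. Our lower bound is similar in spirit to the order barrier for splitting methods with positive coefficients [Sheng, 1989].

## 3 The Training-Free Drifted VESDE

### 3.1 The Reverse Process with a Frozen Score

The reverse process of Yang et al. [2024] is

$$
\mathrm d\mathbf Y=\beta\{\mathbf Y/\tau+(1+\eta^2)\mathbf s(\mathbf Y)\}\,\mathrm dt+\eta\sqrt{2\beta}\,\mathrm d\mathbf B. \tag{1}
$$

We take $\mathbf s=\nabla\log q_\sigma$ with $\mathrm d\sigma^2=-2\beta\,\mathrm dt$, so that $\tau=\infty$ gives the pure VE sampler. We stop at noise level $\delta$ and use the clock $\sigma_s=Te^{-s}$, where $0\le s\le S=\log(T/\delta)$. Then (1) is the case $a_s=\sigma_s^2/\tau$ of

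$$
\mathrm d\mathbf Y_s=\{a_s\mathbf Y_s+(1+\eta^2)\sigma_s^2\nabla\log q_{\sigma_s}(\mathbf Y_s)\}\,\mathrm ds+\eta\sqrt2\,\sigma_s\,\mathrm d\mathbf B_s,\qquad \mathbf Y_0\sim\mathcal N(0,vT^2\mathbf I). \tag{2}
$$

**Assumption 3.1.** The data $\xi\sim q_0$ in $\mathbb R^d$ satisfy $\mathbb E\exp(|\xi|^2/R^2)\le e$, and $0<\delta\le R$.

This covers the manifold hypothesis of Yang et al. [2024], under which $|\xi|\le R$.

A *design* is a pair $(a,v)$ with $a\in L^1[0,S]$ and $v\ge0$. It may depend on $T,R,\delta,\eta,d$, but not on $q_0$. Its error is

$$
\mathrm{Err}(a,v)=\sup_{q_0}\ \mathrm{TV}(\mathrm{Law}(\mathbf Y_S),q_\delta),
$$

where the supremum is over Assumption 3.1. As a baseline, take $a=0$ and data $\mathcal N(\mu,\chi)$ on the line. The output mean then misses $\mu$ by $\mu\,((\chi+\delta^2)/(\chi+T^2))^{(1+\eta^2)/2}$. We will show that the optimal order is

$$
\kappa(\eta)=\begin{cases}2,&\eta\in\{0,1\},\\ 4+2\eta^2,&0<\eta<1.\end{cases} \tag{3}
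$$

### 3.2 The Drift as a Control

By scaling, we set $R=1$ in all proofs. Write

$$
\theta=\eta^2,\qquad p=1+\theta,\qquad \epsilon=1/T,\qquad r_s=1/\sigma_s=\epsilon e^s.
$$

Let $\gamma=\mathcal N(0,\mathbf I)$, and let $\pi_r$ be the law of $r\xi+G$ for an independent $G\sim\gamma$. Define

$$
h_r(x)=\frac{\mathrm d\pi_r}{\mathrm d\gamma}(x)=\mathbb E\,e^{r\langle x,\xi\rangle-r^2|\xi|^2/2},\qquad F_r=\nabla\log h_r.
$$

The function $\log h_r$ is smooth and convex with at most quadratic growth. Hence $F_r$ has linear growth and (2) is well posed.

Put $\lambda_s=\exp(-\int_s^Sa)$ and $\mathbf Z_s=r_s\mathbf Y_s/\lambda_s$. Then

$$
\mathrm d\mathbf Z_s=\{-\theta\mathbf Z_s+p\lambda_s^{-1}F_{r_s}(\lambda_s\mathbf Z_s)\}\,\mathrm ds+\sqrt{2\theta}\,\lambda_s^{-1}\mathrm d\mathbf B_s,\qquad \mathbf Z_0\sim\mathcal N(0,w_0\mathbf I), \tag{4}
$$

where $w_0=v/\lambda_0^2$. The target for $\mathbf Z_S$ is $\pi_{r_S}$. On any interval where $\lambda=1$, the laws $\pi_{r_s}$ solve the Fokker–Planck equation of (4).

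**Notations.** We denote by $\mathbf Z^0$ the solution of (4) with $F=0$, and write $\mathbf Z^0_s\sim\mathcal N(0,w_s\mathbf I)$. We denote by $|\cdot|$ the Euclidean norm and by $\|\cdot\|$ the $L^2(\gamma)$ norm. The Gaussian divergence is $\nabla^*u=\langle x,u\rangle-\operatorname{div}u$. For a symmetric 3-tensor $\mathsf K$, we write $\mathsf K[M]_i=\sum_{jl}\mathsf K_{ijl}M_{jl}$. Unless stated otherwise, $C$ and $O(\cdot)$ depend only on $\eta$.

## 4 The Faster Convergence Rate with a Frozen Score

**Theorem 4.1.** *For each $\eta\in[0,1]$, there exist $L\ge0$, $v>0$ and a bounded function $a$ supported in $[0,L]$, all depending only on $\eta$, such that for $T\ge CR$,*

$$
\mathrm{Err}(a,v)\le C(R/T)^{\kappa(\eta)}.
$$

*For $0<\eta<1$, $a$ is smooth and $v=1$. For $\eta=0$, the drift is that of (1) with a constant $\tau=\Theta(T^2)$, switched off below noise level $T/2$. For $\eta=1$, $a=0$.*

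Thus a reverse beginning error of $\epsilon_{\rm TV}$ needs scores only up to $T=O(R\,\epsilon_{\rm TV}^{-1/\kappa(\eta)})$.

We now explain why one scalar function can serve all data. Let $\mu,\Sigma,\mathsf K_3$ be the first three cumulants of $q_0$. Up to $O(\epsilon^4)$, the first three cumulants of $\mathbf Z_s$ on a fixed window are

$$
r\,m\,\mu+r^3(n_1\mathsf K_3[\mathbf I]+n_2\Sigma\mu),\qquad w\,\mathbf I+r^2c\,\Sigma,\qquad r^3k\,\mathsf K_3. \tag{5}
$$

The six scalar coefficients do not depend on the data. They solve

$$
\begin{aligned}
w'&=2\theta(\lambda^{-2}-w), & n_1'&=-(3+\theta)n_1+\tfrac p2(\lambda w-\lambda^{-1}),\\
m'&=p(\lambda^{-1}-m), & n_2'&=-(3+\theta)n_2+p(m-\lambda^{-1}),\\
c'&=2p(w-c), & k'&=3p(\lambda w^2-k).
\end{aligned} \tag{6}
$$

Let $y=(w,m,c,n_1,n_2,k)$. Pure noise corresponds to $y^0=(1,0,0,0,0,0)$, and $\pi_r$ corresponds to $y^*=(1,1,1,0,0,1)$. Without drift, $y$ approaches $y^*$ only asymptotically. With drift, it can arrive exactly.

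**Lemma 4.2.** *If $0<\theta<1$, there exist $L$ and a smooth positive $\lambda$ on $[0,L]$, equal to $1$ near both endpoints, that steers (6) from $y^0$ to $y^*$.*

The error left at time $L$ has order $\epsilon^4$, and its leading term is an even function. The remaining process damps even errors twice as fast as errors in the mean. This supplies the further factor $\epsilon^{2\theta}$. Since the two stages are separate, they can use different values of $\eta$.

**Corollary 4.3.** *Run the design of Theorem 4.1 with stochasticity $1/2$ on $[0,L]$, and continue without drift using any $\eta\in[0,1]$. For $T\ge CR$, the error is at most $C(R/T)^{4+2\eta^2}$. In particular, the order is $4$ if the PFODE follows the window and $6$ if the reverse SDE does.*

## 5 The Order Barrier

The next theorem places no restriction on the size, sign or duration of the drift.

**Theorem 5.1.** *For $T\ge CR$, every design satisfies*

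$$
\mathrm{Err}(a,v)\ge\frac{(R/T)^2}{C}\quad\text{if }\eta\in\{0,1\},\qquad\quad
\mathrm{Err}(a,v)\ge\frac{(R/T)^{4+2\eta^2}}{C\log^2(T/R)}\quad\text{if }0<\eta<1.
$$

Hence no choice of $\beta_t$ and $\tau$ in (2) transfers the $\exp(-T)$ rate of the aggressive drifted VESDE to a frozen score.

The hard instances of Theorem 5.1 have Gaussian tails. For conservative drifts, meaning those with bounded $\int\beta_t/\tau\,\mathrm dt$ as in Yang et al. [2024], compactly supported instances suffice.

**Theorem 5.2.** *Suppose $|\log v|+\int_0^S|a|\le A$ and $T\ge CR$, where $C$ now depends on $\eta$, $A$ and $\delta/R$. Then some $q_0$ supported on at most three points, with $|\xi|\le R/2$, satisfies*

$$
\mathrm{TV}(\mathrm{Law}(\mathbf Y_S),q_\delta)\ge\frac{(R/T)^{\kappa(\eta)}}{C\log^7(T/R)}.
$$

### 5.1 The Discussion on the Three Barriers

Each regime has its own obstruction. The reverse SDE already acquires information about the data mean at the highest rate that its noise allows, and a drift cannot restore what was missed before the start. For the PFODE, a scalar drift commutes with the flow of centered Gaussian data, so it cannot correct two different variances at once.

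For $0<\eta<1$, the obstruction appears at fourth order. Take symmetric data on the line, with variance $\Sigma$ and fourth cumulant $\mathsf K_4$. The fourth-order term of $\mathbb E\mathbf Z_s^2$ is $r^4(e_1\mathsf K_4+e_2\Sigma^2)$, where $e_1(0)=e_2(0)=0$ and

$$
e_1'=-(4+2\theta)e_1+p(\lambda^2w^2-w),\qquad e_2'=-(4+2\theta)e_2+2p(c-w). \tag{7}
$$

The combination $V=w-c+(2\theta e_1+e_2)/p$ vanishes for the target. However, $V_0=w_0$, and (6) and (7) give

$$
V'+(4+2\theta)V=2\theta\,(\lambda w-\lambda^{-1})^2\ge0. \tag{8}
$$

So no drift makes $V$ decay faster than $e^{-(4+2\theta)s}$. Appendix B turns this identity into total variation bounds. The coefficient $e_1$ is invisible on Gaussian data, and there the barrier disappears.

**Proposition 5.3.** *Let $0<\eta<1$ and $n\ge1$. There is a design, depending only on $\eta$ and $n$, whose error on every Gaussian $q_0$ satisfying Assumption 3.1 is at most $C_n(R/T)^{2n}$ for $T\ge C_nR$.*

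## 6 Conclusion

In this work, we determine the optimal order of a training-free scalar drift for VE-based models. Drift doubles the order of the PFODE and leaves the order of the reverse SDE unchanged. For every intermediate process, it raises the order from $1+\eta^2$ to $4+2\eta^2$.

**Future Work and Limitation.** We isolate the reverse beginning error by using an exact score and continuous time. Inside the drift window, the score is evaluated away from its training distribution, so an analysis of learned scores may need more than $L^2(q_\sigma)$ accuracy. For $0<\eta<1$, our drift comes from an existence argument, the constants are not uniform in $\eta$, and a logarithmic gap remains. We make no empirical claims.

# Appendix

For $\theta>0$, we use Girsanov's theorem in the following form. Under Novikov's condition, $\mathbb E\varphi(\mathbf Z)=\mathbb E[\varphi(\mathbf Z^0)M]$, where

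$$
M=\exp\Big(\int\langle U_s,\mathrm d\mathbf B_s\rangle-\frac12\int|U_s|^2\mathrm ds\Big),\qquad U_s=\frac p{\sqrt{2\theta}}F_{r_s}(\lambda_s\mathbf Z_s^0). \tag{9}
$$

The control $\lambda$ enters $U$ only through the argument of $F$.

## A The Proof of the Faster Convergence Rate

### A.1 The Proof of Lemma 4.2

Write (6) as $y'=\Phi(y,\lambda)$. The system is triangular, so its solutions exist for all times. We have $\Phi(y^*,1)=0$. Let $\mathsf A=D_y\Phi(y^*,1)$, $\bar y=y-y^*$ and $u_j=\lambda^j-1$. Direct substitution gives the following basis of left eigenvectors of $\mathsf A$.

| Linear form | Eigenvalue | Value on $\Phi(y^*,\lambda)$ |
|---|---|---|
| $\bar w$ | $-2\theta$ | $2\theta u_{-2}$ |
| $\bar m$ | $-p$ | $pu_{-1}$ |
| $\bar c-p\bar w$ | $-2p$ | $-2\theta p\,u_{-2}$ |
| $\bar n_1-\frac p{2(3-\theta)}\bar w$ | $-(3+\theta)$ | $\frac p2\big(u_1-u_{-1}-\frac{2\theta}{3-\theta}u_{-2}\big)$ |
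| $\bar n_2-\frac p2\bar m$ | $-(3+\theta)$ | $-p(1+\frac p2)u_{-1}$ |
| $\bar k-\frac{6p}{3+\theta}\bar w$ | $-3p$ | $3p\big(u_1-\frac{4\theta}{3+\theta}u_{-2}\big)$ |

Since $0<\theta<1$, we have $2\theta<p<2p<3+\theta<3p$.

**Step 1: all directions are available.** We claim that every nonzero left eigenvector takes both signs on $\{\Phi(y^*,\lambda):\lambda>0\}$. For a simple eigenvalue, the entry in the last column is strictly monotone and vanishes at $\lambda=1$. The same holds for the fifth row alone. A combination of the fourth and fifth rows that involves the fourth tends to infinities of opposite signs as $\lambda\to0$ and $\lambda\to\infty$. This proves the claim.

Given a nonzero linear form $\varphi$, its decomposition into eigenvectors gives

$$
\varphi\big(e^{-s\mathsf A}\Phi(y^*,\lambda)\big)=\sum_\alpha e^{\alpha s}H_\alpha(\lambda).
$$

Take the largest $\alpha$ present, a $\lambda$ with $H_\alpha(\lambda)>0$, and a large $s$. The sum is then positive. By compactness of the unit sphere of forms, finitely many vectors $v_i=e^{-s_i\mathsf A}\Phi(y^*,\lambda_i)$ generate $\mathbb R^6$ as a convex cone. This property is open, so we may take the $s_i>0$ distinct.

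**Step 2: needle variations.** Fix $L_1>\max_i s_i$. For a small nonnegative vector $t=(t_i)$, let $\lambda^t$ equal $\lambda_i$ on $[s_i,s_i+t_i]$ and $1$ elsewhere. Let $\Psi(t)$ be the value at time $0$ of the solution with control $\lambda^t$ and $y(L_1)=y^*$.

As a composition of flows, $\Psi$ extends smoothly to a neighborhood of $0$. It satisfies $\Psi(0)=y^*$ and $\partial_i\Psi(0)=-v_i$. Hence $D\Psi(0)$ is onto. Its kernel contains a vector with positive entries, because $-\sum_iv_i$ lies in the cone generated by the $v_i$.

The implicit function theorem now gives a small $t^\circ$ with positive entries such that $\Psi(t^\circ)=y^*$ and $D\Psi(t^\circ)$ is onto. So $\Psi$ has a continuous right inverse $\Xi$ on a closed ball $B(y^*,2\varrho)$, whose values are small positive vectors.

**Step 3: smoothing.** Replace $\lambda^t$ by its convolution with a narrow mollifier, and let $\widetilde\Psi$ be the resulting map. The controls change little in $L^1$, uniformly in $t$. By Gronwall's inequality, $\widetilde\Psi$ is continuous and $|\widetilde\Psi(\Xi(y))-y|\le\varrho$ on the ball, once the mollifier is narrow enough.

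For $\hat y\in B(y^*,\varrho)$, Brouwer's theorem gives a fixed point of $y\mapsto\hat y+y-\widetilde\Psi(\Xi(y))$. Thus a smooth positive control, equal to $1$ near the endpoints, steers $\hat y$ to $y^*$. Finally, the solution from $y^0$ with $\lambda=1$ converges to $y^*$. We wait until it enters $B(y^*,\varrho)$ and then apply this control. ∎

### A.2 The Error at the End of the Window

For $s\ge L$, define

$$
f_s=\frac{\mathrm d\,\mathrm{Law}(\mathbf Z_s)}{\mathrm d\gamma}-h_{r_s},\qquad b_s=\int xf_s\,\mathrm d\gamma.
$$

**Lemma A.1.** *Let $0<\theta<1$, $v=1$ and $a=\lambda'/\lambda$, with $\lambda$ from Lemma 4.2 extended by $1$. For $\epsilon\le1/C$, we have $\|f_L\|\le C\epsilon^4$ and $|b_L|\le C\epsilon^5$.*

**Proof.** Apply (9) on $[0,L]$, and regard $\epsilon$ as a real parameter of either sign. By Lemma D.1(ii) and Jensen's inequality in time, $\mathbb E\exp(K\int_0^L|U|^2)$ is bounded for each fixed $K$ when $|\epsilon|$ is small. So Novikov's condition holds, and any fixed moment of $M$ is bounded.

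By Lemma D.1(i) and the Burkholder–Davis–Gundy inequality, the first five $\epsilon$-derivatives of $\log M$ are bounded in any fixed $L^q$. Hölder's inequality and Taylor's formula give

$$
M=\sum_{j=0}^4\epsilon^jM_j+O_{L^2}(\epsilon^5),\qquad \|M_j\|_{L^2}\le C.
$$

The coefficient of $r^j$ in $F_r(x)$ is a polynomial of degree at most $j-1$. Hence $M_j$ lies in the Wiener chaoses of $(\mathbf Z_0,\mathbf B)$ of order at most $j$. The vector $\mathbf Z_L^0$ is linear in $(\mathbf Z_0,\mathbf B)$, and it has law $\gamma$ because $w_L=1$. So $\mathbb E[M_j\mid\mathbf Z_L^0=x]$ is a polynomial of degree at most $j$. Expanding $h_{r_L}$ as well, we obtain

$$
f_L=\sum_{j=1}^4\epsilon^jP_j+O_{L^2(\gamma)}(\epsilon^5),\qquad \deg P_j\le j,\quad\|P_j\|\le C.
$$

Changing the sign of $\epsilon$ reflects both laws through the origin. Hence $P_4$ is even.

It remains to show that $P_1=P_2=P_3=0$. This is an identity between Taylor coefficients, so the remainders in this step may depend on $d$. Expanding the tilted mean $F_r/r$ gives

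$$
F_r(x)=r\mu+r^2\Sigma x+r^3\big(\tfrac12\mathsf K_3[xx^\top-\mathbf I]-\Sigma\mu\big)+O(r^4).
$$

By Lemma D.1 and the bounds on $M$, the remainder is controlled in $L^q$ along the process.

Let $g=p\lambda^{-1}F_r(\lambda\mathbf Z)$, and let $\operatorname{cum}$ denote a joint cumulant. Itô's formula yields

$$
\begin{aligned}
(\mathbb E\mathbf Z)'&=-\theta\,\mathbb E\mathbf Z+\mathbb Eg,\\
\operatorname{Cov}(\mathbf Z)'&=-2\theta\operatorname{Cov}(\mathbf Z)+2\theta\lambda^{-2}\mathbf I+2\operatorname{Sym}\operatorname{Cov}(\mathbf Z,g),\\
\operatorname{cum}(\mathbf Z,\mathbf Z,\mathbf Z)'&=-3\theta\operatorname{cum}(\mathbf Z,\mathbf Z,\mathbf Z)+3\operatorname{Sym}\operatorname{cum}(\mathbf Z,\mathbf Z,g).
\end{aligned}
$$

We solve these order by order, starting from $\mathcal N(0,w\mathbf I)$. Up to $O(\epsilon^4)$, the source terms are

$$
\mathbb Eg=pr\lambda^{-1}\mu+pr^3\big\{\tfrac12(\lambda w-\lambda^{-1})\mathsf K_3[\mathbf I]+(m-\lambda^{-1})\Sigma\mu\big\},
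$$

$$
\operatorname{Cov}(\mathbf Z,g)=pr^2w\Sigma,\qquad \operatorname{cum}(\mathbf Z,\mathbf Z,g)=pr^3\lambda w^2\mathsf K_3.
$$

Since $r'=r$, this proves (5) and (6).

Because $y(L)=y^*$, the moments of $\mathbf Z_L$ of degree at most three agree with those of $\pi_{r_L}$ up to $O(\epsilon^4)$. So $P_1,P_2,P_3$ are orthogonal to all polynomials of degree at most three, and therefore vanish. This gives the bound on $f_L$. The bound on $b_L$ follows from the evenness of $P_4$ and Bessel's inequality. ∎

### A.3 The Contraction after the Window

**Lemma A.2.** *Let $0<\theta\le1$ and $a=0$ on $[L,S]$. If $r_L\le1/C$ and $f_L\in L^2(\gamma)$, then*

$$
\mathrm{TV}(\mathrm{Law}(\mathbf Y_S),q_\delta)\le Cr_L^{2\theta}\big(\|f_L\|+|b_L|/r_L\big).
$$

**Proof.** We work up to the time at which $r_s$ reaches a small constant $r_*\le1$. Both densities in the definition of $f$ solve the same linear equation, so

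$$
\partial_sf=-\theta\nabla^*\nabla f+p\nabla^*(fF_r).
$$

The entropy inequality, Lemma D.1(ii) and the Gaussian log-Sobolev inequality give, for every $g\in H^1(\gamma)$,

$$
\|gF_r\|^2\le4r^2\big(\operatorname{Ent}_\gamma(g^2)+C\|g\|^2\big)\le Cr^2(\|\nabla g\|^2+\|g\|^2). \tag{10}
$$

For small $r_*$, the bilinear form of the equation is therefore bounded on $H^1(\gamma)$ and coercive up to an $L^2$ term. Lions' theorem gives solutions in $C_sL^2(\gamma)\cap L_s^2H^1(\gamma)$ [Brezis, 2011, Theorem 10.9], and these preserve mass and positivity. They coincide with our densities, because probability solutions are unique for constant diffusion and a smooth drift of linear growth [Bogachev et al., 2015, Chapter 9]. This justifies the energy identity below.

Since $\int f\,\mathrm d\gamma=0$, the Hermite expansion gives $\|f\|\le\|\nabla f\|$ and $\|\nabla f\|^2\ge2\|f\|^2-|b|^2$. Together with (10),

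$$
(\|f\|^2)'\le-2(\theta-Cr)\|\nabla f\|^2\le(-4\theta+Cr)\|f\|^2+2\theta|b|^2.
$$

Testing the equation against $x$ gives $b'=-\theta b+p\int f(F_r-r\mu)\,\mathrm d\gamma$. By Lemma D.1(i), the integral has norm at most $Cr^2\|f\|$. Hence

$$
(|b|^2/r^2)'\le-2p\,|b|^2/r^2+C|b|\,\|f\|.
$$

Let $J=\|f\|^2+|b|^2/r^2$. Since $2p\ge4\theta$, we obtain $J'\le(-4\theta+Cr)J$. As $\int r_s\,\mathrm ds\le r_*$, we have $J\le Cr_L^{4\theta}J_L$ when $r_s=r_*$. At that time the total variation distance is at most $\sqrt J/2$. Data processing covers the remaining interval. ∎

### A.4 The Proofs of Theorem 4.1 and Corollary 4.3

**The case $0<\eta<1$.** Lemmas A.1 and A.2 give $\mathrm{Err}\le C\epsilon^{4+2\theta}$. The two lemmas may use different values of $\theta$, which proves Corollary 4.3 for $\eta>0$. For $\eta=0$, the corollary follows from Lemma A.1 and data processing.

**The case $\eta=1$.** Take $L=0$ and $v=1$. Then $f_0=1-h_\epsilon$, so $|b_0|\le\|f_0\|\le C\epsilon$. Lemma A.2 gives $\mathrm{Err}\le C\epsilon^2$.

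**The case $\eta=0$.** Take $L=\log2$ and $a_s=2\omega e^{-2s}$ on $[0,L]$, which corresponds to $\tau=T^2/(2\omega)$. As $\omega$ increases from $0$, the integral $\int_0^Le^s\lambda_s^{-1}\mathrm ds$ increases from $1$ to $\infty$. Choose $\omega$ so that it equals $2$, and set $v=\lambda_0^2$.

Let $z_s=\mu\int_0^sr_t\lambda_t^{-1}\mathrm dt$, so that $z_L=r_L\mu$. The process $\mathbf Z_s-z_s$ starts from $\gamma$ and has velocity field

$$
u_s(x)=\lambda_s^{-1}\{F_{r_s}(\lambda_s(x+z_s))-r_s\mu\}.
$$

Lemma D.1(i) and (iii) give $\|\nabla^*u_s\|^2\le\|u_s\|^2+\int|\nabla u_s|_{\rm HS}^2\,\mathrm d\gamma\le C\epsilon^4$. A smooth compactly supported test function $\varphi_s$ transported by this flow satisfies $(\int\varphi_s\,\mathrm d\gamma)'=-\int\varphi_s\nabla^*u_s\,\mathrm d\gamma$. Therefore

$$
\mathrm{TV}\big(\mathrm{Law}(\mathbf Z_L),\mathcal N(r_L\mu,\mathbf I)\big)\le\frac12\int_0^L\|\nabla^*u_s\|\,\mathrm ds\le C\epsilon^2.
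$$

By Lemma D.1(i), both $\pi_r$ and $\mathcal N(r\mu,\mathbf I)$ have density $1+r\langle\mu,x\rangle+O_{L^2}(r^2)$ with respect to $\gamma$. The triangle inequality and data processing complete the proof. ∎

## B The Proof of the Order Barrier

We place the data on the first coordinate axis. That coordinate evolves autonomously, so we may assume $d=1$. Let $\mathcal E$ be $T^{-7}$ plus the worst error over the data class of the theorem being proved. Let $\ell=\log(1/\mathcal E)\le7\log T$. We may assume that $\mathcal E$ is below a small constant.

### B.1 The Proof of Theorem 5.1

**A shifted clock.** With $-\sigma^2$ as time, the coefficients of the score and of the noise in (2) are the constants $p/2$ and $\sqrt\theta$. We may therefore shift this clock. In this subsection, redefine

$$
r=(\sigma^2+1/8)^{-1/2},\qquad \mathrm ds=\mathrm d\log r,
$$

and let $h_r$ be the density of $r(\xi+\sigma G)$ with respect to $\gamma$. Keep $\lambda$ as the same function of $\sigma$. Then $\mathbf Z=r\mathbf Y/\lambda$ again solves (4), with $F_r=(\log h_r)'$ and some $w_0\ge0$.

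Let $\rho$ be the final value of $r$, so that $8/9\le\rho^2\le8$. We index the process by

$$
t=r^2/\rho^2\in[t_0,1],\qquad t_0=\Theta(T^{-2}),\qquad \mathrm ds=\frac{\mathrm dt}{2t}.
$$

**The reverse SDE.** Let $\theta=1$. The data $\mathcal N(0,1/8)$ and $\mathcal N(1/2,1/8)$ satisfy Assumption 3.1 and have $F_r=0$ and $F_r=r/2$. In (9), $\log M$ is Gaussian with variance $\rho^2(1-t_0)/4$. So the two outputs are at total variation distance at most $\mathbb P(|G|\le\rho\sqrt{1-t_0}/4)$. The two targets are at distance $\mathbb P(|G|\le\rho/4)$. The triangle inequality gives $\mathrm{Err}\ge t_0/C$.

From now on, $\theta<1$.

**Step 1: Gaussian tests.** Let $N(t)=t^\theta w(t)$. By the equation for $w$,

$$
D(t):=t\,\frac{\mathrm dw}{\mathrm dt}=\theta(\lambda^{-2}-w),\qquad \frac{\mathrm dN}{\mathrm dt}=\theta t^{\theta-1}\lambda^{-2}\ge0.
$$

Let $\nu$ be the measure on $[t_0,1]$ with $\nu([t_0,t])=N(t)$, and put $\nu_j=\int t^j\,\mathrm d\nu$.

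For $|\zeta|\le1/18$, the data $\mathcal N(0,1/8+\zeta/\rho^2)$ satisfy Assumption 3.1 and have $F_r(x)=\zeta tx/(1+\zeta t)$. Solving the linear equation (4), the output is a centered Gaussian with variance $(1+\zeta)^p\int(1+\zeta t)^{-p}\mathrm d\nu$. The target variance is $1+\zeta$. Hence

$$
g(\zeta):=\int(1+\zeta t)^{-p}\,\mathrm d\nu-(1+\zeta)^{-\theta}=O(\mathcal E). \tag{11}
$$

If $\theta=0$, then $g(\zeta)=w_0/(1+\zeta t_0)-1$. Comparing $\zeta=0$ with $\zeta=1/18$ gives $\mathcal E\ge t_0/C$, which proves the PFODE case.

Now let $0<\theta<1$. By (11), $w(1)=\nu_0=1+O(\mathcal E)$, which lies in $[1/2,2]$. So $g$ is bounded and holomorphic on the complex disc $|\zeta|<1/18$. Lemma D.2 with $n=\lceil2\ell\rceil$ bounds $g'(0)$ and $g''(0)$, and yields

$$
\nu_j=\frac\theta{\theta+j}+O(\mathcal E\ell^2),\qquad j=0,1,2. \tag{12}
$$

**Step 2: non-Gaussian tests.** Let $b=\rho^2/8\in[1/9,1]$ and $\beta\in\{b,2b\}$. Let $\phi$ be the density of $\mathcal N(0,1/8)$, extended to complex arguments. For real $|\zeta|\le1/32$, take

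$$
q_0(x)=\frac{\phi(x)+\zeta\operatorname{Re}\phi(x-i\sqrt{2\beta}/\rho)}{1+\zeta}.
$$

The perturbation in the numerator is at most $e^2\phi/32<\phi/4$ in absolute value. So $q_0$ is a probability density with $q_0\le2\phi$, and it satisfies Assumption 3.1. Convolution with a Gaussian gives

$$
h_r(x)=\frac{1+\zeta e^{\beta t}\cos(\sqrt{2\beta t}\,x)}{1+\zeta}.
$$

For complex $|\zeta|<1/32$, the function $F_r$ is holomorphic in $\zeta$ and satisfies $|F_r(x)|\le\sqrt t$ for all real $x$. Hence $\int|U|^2\mathrm ds\le C$, *whatever the drift is*. Writing $U^2$ in place of $|U|^2$ in (9), we obtain a holomorphic $L^2$-valued function $M$ with $\|M\|_{L^2}\le C$. Therefore

$$
\tilde g(\zeta)=\mathbb E[\mathbf Z^0(1)^2M]-\Big(1-\frac{2\beta\zeta}{1+\zeta}\Big)
$$

is bounded and holomorphic.

For real $\zeta$, $\tilde g(\zeta)$ is the difference between the second moments of the output and the target. Each of these laws has an $L^2$-bounded density with respect to a centered Gaussian of variance at most $2$. Truncating $x^2$ at $C\ell$ and using Cauchy–Schwarz on the tails gives $\tilde g(\zeta)=O(\mathcal E\ell)$. By Lemma D.2, $\tilde g'(0)=O(\mathcal E\ell^2)$.

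We now compute this derivative. Itô's formula gives

$$
\mathbb E\mathbf Z(1)^2=w(1)+p\int_{t_0}^1t^{\theta-1}\lambda^{-1}\,\mathbb E[\mathbf ZF_r(\lambda\mathbf Z)]\,\mathrm dt.
$$

Since $F_r=0$ at $\zeta=0$, we may replace $\mathbf Z$ by $\mathbf Z^0$ when differentiating there. Put $W=\lambda^2w$ and $u=t(W-1)$. Gaussian integration by parts gives

$$
\partial_\zeta\big|_{\zeta=0}\ \lambda^{-1}\mathbb E[\mathbf Z^0F_r(\lambda\mathbf Z^0)]=-2\beta t\,w\,e^{-\beta u}.
$$

The bound on $\tilde g'(0)$ thus reads

$$
p\int_{t_0}^1Ne^{-\beta u}\,\mathrm dt=1+O(\mathcal E\ell^2),\qquad\beta\in\{b,2b\}. \tag{13}
$$

This also holds for $\beta=0$, by (12) and $\int N\,\mathrm dt=\nu_0-\nu_1$.

For $x\le1-1/e$ we have $-\log(1-x)\le x+x^2$. Apply this with $x=1-e^{-bu}$ when $u\le1$, and use monotonicity when $u>1$. The result is

$$
b\min(u,1)\le2-3e^{-bu}+e^{-2bu}.
$$

Integrating against $N$ and using the three cases of (13), we obtain

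$$
\int_{t_0}^1N\min(u,1)\,\mathrm dt\le C\mathcal E\ell^2. \tag{14}
$$

**Step 3: a truncated form of (8).** Integration by parts, the identity $\int tN\,\mathrm dt=(\nu_0-\nu_2)/2$ and (12) give

$$
t_0^{2+\theta}w_0+\int_{t_0}^1t^{1+\theta}D\,\mathrm dt=\frac{(2+\theta)\nu_2-\theta\nu_0}2=O(\mathcal E\ell^2).
$$

Add $\theta$ times (14), and set $H=D+\theta w\min(W-1,1/t)$. Then

$$
Q:=t_0^{2+\theta}w_0+\int_{t_0}^1t^{1+\theta}H\,\mathrm dt\le C\mathcal E\ell^2. \tag{15}
$$

For $t>t_0$, we have $w>0$ and $D=\theta w(1/W-1)$. There are two cases.

- If $W\ge1$, then $D\le0$. Also $H\ge0$, because both $W-1$ and $1/t$ are at least $1-1/W$.
- If $W<1$, then $D>0$ and $H=D^2/(\theta w+D)\ge0$.

We claim that $Q\ge t_0^{2+\theta}/8$. This is clear if $w_0\ge1/2$. Otherwise, let $t_1\le1$ be the first time at which $w=1/2$. On $(t_0,t_1]$, we have $H\ge\psi D-\psi^2$ for every $\psi\in[0,1]$. This is trivial if $D\le0$, and if $D>0$ then

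$$
H\ge\frac{D^2}{1+D}\ge2\psi D-\psi^2(1+D)\ge\psi D-\psi^2.
$$

Choosing $\psi=\frac12(t_0/t)^{2+\theta}$ gives

$$
Q\ge t_0^{2+\theta}\Big(w_0+\frac12\Big(\frac12-w_0\Big)-\frac1{4(2+\theta)}\Big)\ge\frac{t_0^{2+\theta}}8.
$$

Combined with (15), this gives $\mathcal E\ge T^{-(4+2\theta)}/(C\log^2T)$. The term $T^{-7}$ in $\mathcal E$ is negligible for $T\ge C$. ∎

### B.2 The Proof of Theorem 5.2

We return to the clock of Section 3.2 and let constants depend on $\eta,A,\delta$. For $\theta=1$, the reverse SDE argument above applies to the point masses at $0$ and $1/2$, with $\rho=1/\delta$ and $t_0=\delta^2/T^2$.

Let $\theta<1$. The hypothesis gives $|\log\lambda_s|\le A$ and $|\log w_s|\le2A$. Let $\xi\in\{0,\pm1\}$ be symmetric with $\mathbb P(\xi\ne0)=\alpha\in\{1/3,1\}$. Its fourth cumulant is $\mathsf K_4=\alpha-3\alpha^2$, and

$$
F_r(x)=\frac{\alpha r\sinh(rx)}{(1-\alpha)e^{r^2/2}+\alpha\cosh(rx)}=r^2\alpha x+r^4\Big(\frac{\mathsf K_4}6(x^3-3x)-\alpha^2x\Big)+O(r^6).
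$$

We use the data $\zeta\xi$ with $|\zeta|\le1/2$, whose field is $F_{\zeta r}$. Substituting the expansion into Itô's formula for $\mathbf Z^2$ shows that the Taylor expansion in $\zeta$ begins

$$
\mathbb E\mathbf Z_s^2=w+(\zeta r)^2c\,\alpha+(\zeta r)^4(e_1\mathsf K_4+e_2\alpha^2)+\cdots, \tag{16}
$$

with coefficients given by (6) and (7).

By the reflection principle, the supremum of $|\mathbf Z^0|$ on a unit interval has Gaussian tails, uniformly over intervals. Since $r_s=e^{s-S}/\delta$, a union bound shows that the event $\Omega=\{\sup_sr_s|\mathbf Z_s^0|\le C\sqrt\ell\}$ has probability at least $1-\mathcal E^2$.

The difference $\Delta=\mathbf Z-\mathbf Z^0$ solves the ordinary differential equation

$$
\Delta'=-\theta\Delta+p\lambda^{-1}F_{\zeta r}\big(\lambda(\mathbf Z^0+\Delta)\big),\qquad\Delta_0=0.
$$

For complex arguments with $|r|,|rx|\le1/2$, the function $F_r(x)$ is holomorphic and bounded by $C|r|$. Let $\zeta_0=1/(C\sqrt\ell)$ with $C$ large. On $\Omega$, for complex $|\zeta|<\zeta_0$, the arguments stay in this region as long as $|\Delta|\le1$. The equation then gives $|\Delta|\le C|\zeta|\le1/2$. So $\Delta_S$ is bounded and holomorphic on this disc, and so is

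$$
g(\zeta)=\mathbb E[\mathbf Z_S^2\mathbf 1_\Omega]-1-\alpha\zeta^2r_S^2.
$$

For real $\zeta$, we have $|\Delta|\le C$ on the whole probability space. Truncation as in Step 2 then gives $g(\zeta)=O(\mathcal E\ell)$. By Lemma D.2, $g^{(j)}(0)=O(\mathcal E\ell^7)$ for $j\le4$.

The Taylor coefficients of $\mathbf Z_S^2$ of order at most four have bounded $L^2$ norms, so removing $\mathbf 1_\Omega$ changes their expectations by $O(\mathcal E)$. Comparing with (16) for $\alpha=1/3$ and $\alpha=1$, we find that $w_S-1$, $c_S-1$, $e_1(S)$ and $e_2(S)$ are all $O(\mathcal E\ell^7)$.

If $\theta>0$, then (8) gives $V_S\ge w_0e^{-(4+2\theta)S}$. If $\theta=0$, then (6) gives $w_S-c_S=w_0e^{-2S}$. In both cases, $\mathcal E\ell^7\ge T^{-\kappa(\eta)}/C$. ∎

## C The Proof for Gaussian Data

**Proof of Proposition 5.3.** Take $v=1$ and a control with $\lambda_0=1$ and $\lambda=1$ on $[L,S]$. Diagonalize the data covariance. A coordinate with mean $\mu_i$ and variance $\chi$ has $F_r(x)=(r\mu_i+r^2\chi x)/(1+\chi r^2)$. Solving (4), its mean and variance at time $L$ are

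$$
p\mu_i\epsilon\,e^{-\theta L}(1+\chi r_L^2)^{p/2}\int_0^L\frac{\lambda_s^{-1}e^{ps}\,\mathrm ds}{(1+\chi r_s^2)^{1+p/2}},
$$

$$
e^{-2\theta L}(1+\chi r_L^2)^p\Big[\frac1{(1+\chi\epsilon^2)^p}+2\theta\int_0^L\frac{\lambda_s^{-2}e^{2\theta s}\,\mathrm ds}{(1+\chi r_s^2)^p}\Big].
$$

The target values $r_L\mu_i$ and $1+\chi r_L^2$ are obtained by setting $\lambda=1$, integrating from $-\infty$, and dropping the first term in the bracket. Expanding the denominators in $\chi\epsilon^2$, the first $n$ terms agree if, for $0\le j<n$,

$$
\int_0^L(\lambda^{-1}-1)e^{(p+2j)s}\mathrm ds=\frac1{p+2j},\qquad
2\theta\int_0^L(\lambda^{-2}-1)e^{(2\theta+2j)s}\mathrm ds=\frac\theta{\theta+j}-1.
$$

Write $\lambda_s=1+\psi(s-L)$ with $\psi\in C_c^\infty(-1,0)$, and divide each equation by the value of its exponential at $s=L$. The left sides no longer depend on $L$, and the right sides tend to $0$ as $L\to\infty$.

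Since $p-2\theta\in(0,1)$, the $2n$ exponents are distinct. So the derivative of the left sides at $\psi=0$ is invertible on some $2n$-dimensional space of functions $\psi$. For large $L$, the inverse function theorem gives a solution with $|\psi|\le1/2$.

The remaining errors in the mean and variance are at most $C_n|\mu_i|\epsilon^{2n}$ and $C_n\chi\epsilon^{2n}$. By Jensen's inequality, $|\mu|^2+\operatorname{tr}\Sigma\le1$. So the KL divergence between the two Gaussians at time $L$ is at most $C_n\epsilon^{4n}$. Pinsker's inequality and data processing complete the proof. ∎

## D Auxiliary Lemmas

**Lemma D.1.** *Assume Assumption 3.1 with $R=1$, and fix $q\ge1$ and $\bar W$. There exist $r_*>0$ and $C$, depending only on $q$ and $\bar W$, such that the following hold for $X\sim\mathcal N(z,W\mathbf I)$ with $|z|\le1$, $W\le\bar W$ and $0<|r|\le r_*$.*

*(i) For $j\le6$, both $\partial_r^jh_r(X)$ and $\partial_r^jF_r(X)$ have $L^q$ norm at most $C$.*

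*(ii) $\mathbb E\exp(|F_r(X)|^2/(4r^2))\le C$.*

*(iii) $\nabla F_r\succeq0$ and $\|\operatorname{tr}\nabla F_r(X)\|_{L^q}\le Cr^2$.*

**Proof.** Let $E_r=\exp(r\langle X,\xi\rangle-r^2|\xi|^2/2)$. For fixed $\xi$, the scalar $\langle X,\xi\rangle$ is Gaussian, with mean at most $|\xi|$ in absolute value and variance at most $\bar W|\xi|^2$. Hence, for any fixed $q'$ and small $r_*$, the $L^{q'}$ norms over $X$ of $\partial_r^jE_r$ and $E_r^{-1}$ are at most $Ce^{|\xi|^2/4}$.

We have $h_r=\mathbb E_\xi E_r$ and $\nabla h_r=r\,\mathbb E_\xi[\xi E_r]$. Jensen's inequality gives $h_r^{-1}\le\mathbb E_\xi E_r^{-1}$. By Minkowski's inequality, each of

$$
\partial_r^jh_r,\qquad\partial_r^j\nabla h_r,\qquad h_r^{-1},\qquad\mathbb E_\xi[e^{|\xi|^2/4}E_r]
$$

is bounded in $L^{q'}$. The quotient rule and Hölder's inequality give (i).

Next, $F_r/r$ and $\nabla F_r/r^2$ are the mean and covariance of $\xi$ under the tilt $E_r/h_r$. So both $\exp(|F_r|^2/(4r^2))$ and $\operatorname{tr}\nabla F_r/(4r^2)$ are at most $h_r^{-1}\mathbb E_\xi[e^{|\xi|^2/4}E_r]$. This gives (ii) and (iii). ∎

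**Lemma D.2.** *Let $g$ be holomorphic with $|g|\le K$ on the disc $|\zeta|<\zeta_0$, and suppose $|g|\le\varepsilon$ on its real diameter. For integers $j\le4\le n$,*

$$
|g^{(j)}(0)|\le C(n/\zeta_0)^j(\varepsilon+K2^{-n}),
$$

*where $C$ is an absolute constant.*

**Proof.** Rescale so that $\zeta_0=1$. By Cauchy's estimates, the Taylor polynomial $P$ of degree $n$ satisfies $|P|\le\varepsilon+K2^{-n}$ on $[-1/2,1/2]$. Bernstein's inequality states that $|P'(x)|\le n(b^2-x^2)^{-1/2}\max_{[-b,b]}|P|$ for $|x|<b$. Applying it $j$ times on nested intervals bounds $P^{(j)}(0)=g^{(j)}(0)$. ∎
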